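# Controlled Query Evaluation with Functional Properties: Undecidability and the Size of Optimal Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Controlled Query Evaluation, an optimal view is an anonymised dataset that discloses as much as a confidentiality policy permits. We show that its existence is undecidable for a fixed policy and a fixed OWL 2 RL ontology with two one-to-one properties and no property chains. We then consider unary policies and RL ontologies without chains or constants in which no property is subject to at-most-one restrictions in both directions. Here existence is decidable, and the worst-case size of a smallest optimal view is triply exponential. Finally, for RL ontologies and acyclic policies, every optimal obstruction can be replaced by a view, which corrects a published claim.

## 1 Introduction

A user who knows an ontology can combine innocent query answers into a secret. Controlled Query Evaluation (CQE) prevents this with a *censor*, which withholds enough answers to protect a given *policy*. A censor is *optimal* if it cannot safely release anything more.

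Cuenca Grau, Kharlamov, Kostylev and Zheleznyakov [2015] proposed two ways of implementing censors. A *view* is an anonymised dataset against which queries are answered, and an *obstruction* is a finite list of forbidden query patterns. They proved that existence of an optimal view is undecidable for Datalog, using recursive rules that compose binary relations. For guarded tree-shaped Datalog, in contrast, they showed that an optimal view always exists, with size exponential in general and polynomial in the data.

This positive result covers much of OWL 2 RL, but it excludes at-most-one restrictions, and in particular functional properties. Such restrictions are common in practice and concern only the immediate neighbours of an individual. They were known to rule out optimal views in some instances. One might still hope to recognise these instances, and to compute a view of reasonable size for all the others. We determine how far this is possible.

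In Section 4 we show that it is impossible in general. We add to a fixed guarded tree-shaped ontology the statement that two properties are one-to-one. Existence of an optimal view then becomes an undecidable property of the dataset, and no computable function bounds the size of the view. No rule of this ontology can close a square of a grid. It is the requirement of optimality that forces a grid into the view.

We next consider *one-way* instances. They have a unary policy, no chains or constants in the ontology, and no property that is restricted in both directions. For these instances existence is decidable. If there is an optimal view, then there is one of triply exponential size, and of doubly exponential size in the data. Two functional properties suffice to attain both bounds.

In Section 5 we show that obstructions offer no escape from these limits. For RL ontologies and acyclic policies, every optimal obstruction censor is also a view censor. This refutes the second half of [Cuenca Grau et al., 2015, Theorem 23], and we identify the error in its proof. Complete proofs of all results are in the appendix.

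## 2 Preliminaries

Signatures are finite and consist of constants and unary and binary predicates. Equality $\approx$ is interpreted as identity, and different constants may denote the same element. For entailment, this is equivalent to axiomatising equality. A *role* is a binary predicate $R$ or its inverse $R^-$, where $R^-(x,y)$ means $R(y,x)$.

| Type | Rule |
|---|---|
| (a) | $\alpha(x)\to A(x)$ |
| (b) | $\alpha(x)\wedge r(x,y)\wedge\beta(y)\to A(x)$ |
| (c) | $r(x,y)\to r'(x,y)$ |
| (d) | $\alpha(x)\wedge r(x,y_1)\wedge\beta(y_1)\wedge r(x,y_2)\wedge\beta(y_2)\to y_1\approx y_2$ |
| (e) | $r(x,y)\wedge r'(y,z)\to r''(x,z)$ |
| (f) | $\alpha(x)\to x\approx a$ |
| (g) | $\alpha(x)\to r(x,a)$ |
| (h) | $r(x,a)\to A(x)$ |

*Table 1: RL rules. Here $r,r',r''$ are roles, and $\alpha,\beta$ are possibly empty conjunctions of unary atoms.*

**Datasets and Ontologies.** A *dataset* is a finite set of ground atoms. An *RL ontology* is a finite set of rules from Table 1. This includes all RL ontologies in the sense of Cuenca Grau et al. [2015]. An ontology is *plain* if it uses only types (a)–(d).

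Rules of types (a)–(c) are guarded and tree-shaped. Rules of type (d) are *at-most-one rules*. When $\alpha$ and $\beta$ are empty, such a rule says that $r$ is *functional*. A predicate $R$ is *one-to-one* if both $R$ and $R^-$ are functional.

**Queries.** A *conjunctive query* (CQ) is a conjunction of atoms in which some variables are existentially quantified. It is *Boolean* if all of them are. It is *unary* if it consists of unary atoms about one term, which may be a constant, a free variable or a quantified variable. It is *acyclic* if it has no equality atoms and its binary atoms between variables form a forest, without loops or parallel edges. Unary CQs are acyclic.

**Models.** We write $\mathcal M\to\mathcal M'$ if there is a homomorphism from $\mathcal M$ to $\mathcal M'$. Homomorphisms preserve constants. A finite structure $\mathcal M$ has a Boolean CQ $Q^{\mathcal M}$ that holds in $\mathcal M'$ exactly when $\mathcal M\to\mathcal M'$.

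For an RL ontology $\mathcal O$ and a set $\Theta$ of Boolean CQs, the *least model* $\mathcal H_{\mathcal O,\Theta}$ is obtained by turning the variables of $\Theta$ into fresh elements, closing under $\mathcal O$, and identifying equal elements. It maps to every model of $\mathcal O\cup\Theta$, satisfies exactly the entailed CQs, and is finite if $\Theta$ is.

Models of RL ontologies are closed under direct products and induced substructures. Models of plain ontologies are also closed under disjoint union with a model whose elements are unnamed.

## 3 Basic Framework

The first two definitions are those of Cuenca Grau et al. [2015].

**Definition 1.** An *instance* $\mathbf I=(\mathcal O,\mathcal D,P)$ consists of an ontology, a nonempty dataset, and a CQ $P$ called the *policy*. A *censor* assigns to each CQ $Q$ over the signature of $\mathbf I$ a set of tuples $\vec a$ of constants with $\mathcal O\cup\mathcal D\models Q(\vec a)$. Its *theory* consists of the corresponding sentences $Q(\vec a)$.

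The censor is *confidentiality preserving* if its theory together with $\mathcal O$ entails no sentence $P(\vec a)$. It is *optimal* if it is maximal, under pointwise inclusion, among such censors.

All ontologies in this paper are RL. An instance is *plain* if its ontology is plain and its policy is unary. We write $\mathcal H$ for $\mathcal H_{\mathcal O,\mathcal D}$.

**Definition 2.** A *view* is a dataset $\mathcal V$ that may use fresh constants. Its censor returns $\vec a$ for $Q$ if $Q(\vec a)$ follows both from $\mathcal O\cup\mathcal D$ and from $\mathcal O\cup\mathcal V$. An *obstruction* is a finite disjunction $U$ of Boolean CQs. Its censor returns $\vec a$ for $Q$ if $\mathcal O\cup\mathcal D\models Q(\vec a)$ and $Q(\vec a)\not\models U$. A view or obstruction is *optimal* if its censor is.

The *size* of a view is the number of constants in its signature, old and fresh. It is convenient to replace views by models.

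**Definition 3.** A *safe model* for $\mathbf I$ is a finite model $\mathcal W$ of $\mathcal O$, over the signature of $\mathbf I$, that maps to $\mathcal H$ and satisfies no sentence $P(\vec a)$. It is *maximal* if $\mathcal W\to\mathcal M$ implies $\mathcal M\to\mathcal W$ for every safe model $\mathcal M$.

**Proposition 4.** *A view $\mathcal V$ is optimal if and only if $\mathcal H\times\mathcal H_{\mathcal O,\mathcal V}$, taken over the signature of $\mathbf I$, is a maximal safe model. Every maximal safe model, written as a dataset, is an optimal view.*

## 4 Optimal View Censors

We begin with the known reason why functionality can rule out optimal views [Cuenca Grau et al., 2013; 2015].

**Example 5.** Let $\mathcal O$ say that $R^-$ is functional and that $R(x,y)\to A(y)$. Let $\mathcal D=\{R(a,a)\}$ and $P=A(a)$. In a safe model $\mathcal W$, the element $a$ has no $R$-predecessor. Since predecessors are unique, no $R$-path from $a$ visits an element twice.

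Attaching to $a$ a fresh path of length $|\mathcal W|$, with $A$ on its new elements, gives a safe model that does not map to $\mathcal W$. Hence no safe model is maximal. ◊

The next theorem uses this failure as a tool.

**Theorem 6.** *There are a plain ontology $\mathcal O^*$ and a ground unary atom $P^*$ such that it is undecidable, given $\mathcal D$, whether $(\mathcal O^*,\mathcal D,P^*)$ admits an optimal view. The only at-most-one rules of $\mathcal O^*$ say that two predicates are one-to-one.*

*Proof (idea).* We designate some unary predicates as *probes*. An element carrying a probe may be given paths of arbitrary length, as in Example 5. A maximal safe model therefore has no probe in the connected component of the policy constant. By maximality, every attempt to add a probe there must then disclose the policy.

One probe sends a signal east and then north, and another signal north and then east. It discloses the policy only if the signals meet. Hence every square in the component exists and closes, and the component is a torus. Further probes force the torus to carry a halting computation, whose input is supplied by the dataset. ∎

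The ontology $\mathcal O^*$ has no chains or transitive properties, so it also meets the global restrictions of OWL 2 DL. Without its four functionality rules it is guarded and tree-shaped, and then every dataset has an optimal view of polynomial size [Cuenca Grau et al., 2015, Theorem 14].

A proposed view can still be verified.

**Theorem 7.** *It is decidable whether a given view is optimal for a given plain instance.*

**Corollary 8.** *The problem in Theorem 6 is complete for the recursively enumerable sets. No computable function of $|\mathcal D|$ bounds the size of a smallest optimal view over those instances $(\mathcal O^*,\mathcal D,P^*)$ that have one.*

### 4.1 One-Way Ontologies

The reduction needs predicates that are functional in both directions, as we now show. Let $\sqsubseteq$ be the least preorder on roles such that $r\sqsubseteq r'$ and $r^-\sqsubseteq r'^-$ for every rule $r(x,y)\to r'(x,y)$ of the ontology.

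**Definition 9.** A role $r$ is *restricted* if $r\sqsubseteq r'$ for the role $r'$ of some at-most-one rule. A plain instance is *one-way* if there is no role $r$ such that both $r$ and $r^-$ are restricted.

One-way instances may use functional and inverse-functional properties, qualified restrictions and role hierarchies. They need not have optimal views, since Example 5 is one-way.

**Theorem 10.** *Let $\mathbf I$ be a one-way instance with $n$ constants, $m$ unary predicates and $s$ at-most-one rules, and let $k=n2^m$. If $\mathbf I$ admits an optimal view, then it admits one of size*
$$2^{(s+2)^{O(k)}}.$$
*Existence of an optimal view is decidable for one-way instances.*

*Proof (idea).* Colour each element of a smallest maximal safe model by its unary predicates and its image in $\mathcal H$. In a one-way instance, copies of a functional path can be attached to the model without forcing any equalities. By maximality, these copies map back into the model. It follows that no simple functional path repeats a colour. Each element is then determined by a coloured automaton with at most $(s+1)^k$ states. ∎

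### 4.2 Lower Bounds

The bound in Theorem 10 is triply exponential. For a fixed ontology and a fixed set of predicates, it is doubly exponential in the data. The following example shows where this growth comes from.

**Example 11.** Let the ontology say only that $F_0$ and $F_1$ are functional. Let the policy be $\exists x.\,A(x)\wedge B(x)$, and let the dataset be
$$\{F_0(c_i,c_{i+1}),\,F_1(c_i,c_{i+1})\mid 0\le i<n\}\cup\{A(c_n),B(c_n)\}.$$
Take a full binary tree of depth $n$ and label each leaf with either $A$ or $B$. The Boolean CQ describing this tree is true and harmless, so an optimal view must satisfy it. Two different labellings cannot share a root, because functionality would then merge an $A$-leaf with a $B$-leaf. The view therefore needs $2^{2^n}$ roots. ◊

**Theorem 12.** *The following hold for one-way instances whose only at-most-one rules say that two predicates are functional.*

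1. *For a fixed ontology and policy and every $n\ge1$, there is a dataset with $2n+2$ facts for which optimal views exist and all have size at least $2^{2^n}$.*
2. *For every $m\ge1$, there is an instance with one constant and $O(m^2)$ atoms for which optimal views exist and all have size at least $2^{2^{2^m-1}}$.*

## 5 Optimal Obstruction Censors

When no optimal view exists, it is natural to try an obstruction. According to [Cuenca Grau et al., 2015, Theorem 23], some RL instance has an optimal obstruction but no optimal view. The obstruction given there does not protect the policy.

**Example 13.** The instance in question is that of Example 5, and the proposed obstruction is $U=A(a)\vee\exists x.\,R(x,a)$. Consider
$$Q=\exists x\,\exists y\,\exists z.\ R(a,x)\wedge R(y,x)\wedge R(z,y).$$
This query holds in the data and does not entail $U$, so the censor confirms it. With the ontology, however, $Q$ gives $y\approx a$ and $A(y)$, and hence $A(a)$. ◊

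No other example can take its place.

**Theorem 14.** *Let $\mathbf I$ have an RL ontology and an acyclic policy. Every optimal obstruction censor for $\mathbf I$ is also the censor of a view.*

This theorem allows all rules in Table 1, and it covers every RL instance in the sense of Cuenca Grau et al. [2015]. It implies that the negative instances of Theorem 6 have no optimal censor of either kind. It does not affect their Theorem 10, which separates the two kinds of censor without requiring optimality.

## 6 Related Work

CQE goes back to Sicherman et al. [1983]. The closest work to this paper is that of Cuenca Grau et al. [2013; 2015], from which we take the framework and Example 5. Their undecidability proof uses an ontology that depends on a Turing machine and has recursive rules that complete the squares of a grid. In Theorem 6 the ontology is fixed, and every rule head is a unary atom or an equality. Later work on CQE in description logics has studied entailment under all optimal censors [Lembo et al., 2019] and instance indistinguishability [Cima et al., 2020].

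Maximal safe models are closely related to optimal repairs of quantified ABoxes. Baader and Kriegel [2022] compute such repairs, under suitable restrictions, for a Horn logic with inverse roles, nominals and regular role inclusions. They also show that optimal repairs need not exist in general. We know of no earlier undecidability result or size bounds for optimal views in the chain-free setting with at-most-one rules.

Several of our techniques are borrowed. Testing whether a square of functional edges closes by means of a freely chosen label is known from undecidability proofs for $\mathcal{ALCF}$ [Baader et al., 2016; Lutz and Wolter, 2017]. Those proofs use non-Horn axioms to quantify over the label, whereas here optimality does so. The encoding of computations by tiles is classical; for periodic tilings see Gurevich and Koryakov [1972]. The power-set structure and its connection with trees come from Feder and Vardi [1998]. The last step in the proof of Theorem 14 adapts the fact that trees have finite homomorphism duals [Nešetřil and Tardif, 2000].

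## 7 Conclusions

The construction of optimal views for guarded tree-shaped ontologies does not extend to functional properties. Two functional properties raise the size of views from polynomial to doubly exponential in the data, and this is the worst case for one-way instances. Two one-to-one properties remove every computable bound and make existence undecidable. We have not determined the exact complexity of the one-way existence problem, nor whether it remains decidable with constants in the ontology or with non-unary policies.

## References

[Baader et al., 2016] F. Baader, M. Bienvenu, C. Lutz, and F. Wolter. Query and Predicate Emptiness in Ontology-Based Data Access. *J. Artif. Intell. Res.*, 56, 2016.

[Baader and Kriegel, 2022] F. Baader and F. Kriegel. Pushing Optimal ABox Repair from EL Towards More Expressive Horn-DLs. In *KR*, 2022.

[Cima et al., 2020] G. Cima, D. Lembo, R. Rosati, and D. F. Savo. CQE in Description Logics Through Instance Indistinguishability (extended version). arXiv:2004.11870, 2020.

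[Courcelle, 1990] B. Courcelle. The Monadic Second-Order Logic of Graphs I: Recognizable Sets of Finite Graphs. *Inf. Comput.*, 85(1), 1990.

[Cuenca Grau et al., 2013] B. Cuenca Grau, E. Kharlamov, E. V. Kostylev, and D. Zheleznyakov. Controlled Query Evaluation over OWL 2 RL Ontologies. In *ISWC*, 2013.

[Cuenca Grau et al., 2015] B. Cuenca Grau, E. Kharlamov, E. V. Kostylev, and D. Zheleznyakov. Controlled Query Evaluation for Datalog and OWL 2 Profile Ontologies. In *IJCAI*, 2015. Theorem numbers refer to the extended version, arXiv:1504.06529.

[Feder and Vardi, 1998] T. Feder and M. Y. Vardi. The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction. *SIAM J. Comput.*, 28(1), 1998.

[Gurevich and Koryakov, 1972] Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's Paper on the Domino Problem. *Siberian Math. J.*, 13, 1972.

[Lembo et al., 2019] D. Lembo, R. Rosati, and D. F. Savo. Revisiting Controlled Query Evaluation in Description Logics. In *IJCAI*, 2019.

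[Lutz and Wolter, 2017] C. Lutz and F. Wolter. The Data Complexity of Description Logic Ontologies. *Log. Methods Comput. Sci.*, 13(4), 2017.

[Nešetřil and Tardif, 2000] J. Nešetřil and C. Tardif. Duality Theorems for Finite Structures. *J. Comb. Theory B*, 80(1), 2000.

[Sicherman et al., 1983] G. L. Sicherman, W. de Jonge, and R. P. van de Riet. Answering Queries Without Revealing Secrets. *ACM Trans. Database Syst.*, 8(1), 1983.

## A Appendix (Proofs)

### A.1 Proofs for Section 3

**Proof of Proposition 4.** Let $\mathcal W$ be a finite model of $\mathcal O$ with $\mathcal W\to\mathcal H$. Let $\mathsf{cens}_{\mathcal W}$ be the censor that returns $\vec a$ for $Q$ exactly when $\mathcal W\models Q(\vec a)$. Since $\mathcal W$ satisfies $\mathcal O$ and the theory of this censor, the censor preserves confidentiality if and only if $\mathcal W$ is safe. We show that, for safe $\mathcal W$, it is optimal if and only if $\mathcal W$ is maximal.

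If $\mathcal M$ is safe, $\mathcal W\to\mathcal M$ and $\mathcal M\not\to\mathcal W$, then $\mathsf{cens}_{\mathcal M}$ extends $\mathsf{cens}_{\mathcal W}$. The extension is proper because it confirms $Q^{\mathcal M}$.

Conversely, let $\mathcal W$ be maximal, and let $Q$ belong to the theory of a confidentiality preserving extension of $\mathsf{cens}_{\mathcal W}$. This theory also contains $Q^{\mathcal W}$. Hence the least model $\mathcal M$ of $\mathcal O\cup\{Q^{\mathcal W},Q\}$ is safe, and $\mathcal W\to\mathcal M$. So $\mathcal M\to\mathcal W$, and $\mathcal W\models Q$.

A CQ holds in a product exactly when it holds in both factors. Thus the censor of a view $\mathcal V$ is $\mathsf{cens}_{\mathcal W}$ for $\mathcal W=\mathcal H\times\mathcal H_{\mathcal O,\mathcal V}$, which gives the first statement.

For the second, name the unnamed elements of $\mathcal W$ by fresh constants and list all true ground atoms, including equalities between distinct constants. The censor of this view is $\mathsf{cens}_{\mathcal W}$. ∎

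We record two tools for later use.

**Lemma 15.** *Let $\mathcal W$ be a safe model and $b$ a number. Suppose that every safe $\mathcal M$ with $\mathcal W\to\mathcal M$ maps to a safe model with at most $b$ elements. Then a maximal safe model exists.*

*Proof.* Consider the safe models with at most $b$ elements to which $\mathcal W$ maps. There is at least one, and there are finitely many up to isomorphism. Choose $\mathcal W'$ maximal among them in the homomorphism preorder. If $\mathcal W'\to\mathcal M$ with $\mathcal M$ safe, then $\mathcal M$ maps to one of these models, which in turn maps to $\mathcal W'$. ∎

For a possibly infinite structure $\mathcal M$, let $\wp(\mathcal M)$ be the following structure on its nonempty subsets. A constant $a$ denotes $\{a\}$. The atom $A(X)$ holds if $A$ holds throughout $X$. The atom $R(X,Y)$ holds if every element of $X$ has an $R$-successor in $Y$ and every element of $Y$ has an $R$-predecessor in $X$. Taking singletons gives $\mathcal M\to\wp(\mathcal M)$.

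**Lemma 16.** *If $\mathcal M$ satisfies an RL ontology, then so does $\wp(\mathcal M)$. Every acyclic Boolean CQ that holds in $\wp(\mathcal M)$ holds in $\mathcal M$.*

*Proof.* Suppose the body of a rule of type (d) holds at $X,Y_1,Y_2$. Each $y_1\in Y_1$ has an $r$-predecessor $x\in X$, which has an $r$-successor $y_2\in Y_2$. The rule in $\mathcal M$ gives $y_1=y_2$. So $Y_1\subseteq Y_2$, and symmetrically $Y_2\subseteq Y_1$.

For type (e), suppose $r(X,Y)$ and $r'(Y,Z)$. Every element of $X$ starts an $r,r'$-path ending in $Z$, and every element of $Z$ ends one starting in $X$. So $r''(X,Z)$. The remaining types follow by applying the rule to each element of the sets concerned.

For the second statement, take a match of the CQ in $\wp(\mathcal M)$ and root each tree of variables. Choose any element from the set assigned to a root, and then choose suitable neighbours from parent to child. Atoms with at most one variable hold for every choice. ∎

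### A.2 Proofs for Section 4

#### Undecidability

A *tile system* consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T\times T$, and subsets $T_0,T_1\subseteq T$. For $n\ge1$, an *$n$-tiling* is a map $\tau:\mathbb Z^2\to T$ such that, for all $i,j$:

- $(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}$ and $(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}$;
- $\tau(0,0)\in T_0$, and $\tau(i,j)\in T_1$ if and only if $n$ divides $i$;
- $\tau(i+p,j)=\tau(i,j)=\tau(i,j+q)$ for some fixed periods $p,q\ge1$.

**Lemma 17.** *There is a tile system for which the set of $n$ admitting an $n$-tiling is complete for the recursively enumerable sets.*

*Proof.* The set is clearly recursively enumerable. Fix a complete set $K$ of positive integers. Take a deterministic Turing machine with a one-way infinite tape that, started at cell $0$ on $(10^{n-1})^\omega$, reaches its final state $q_f$ exactly when $n\in K$. It reads $n$ from the tape and then runs a recognition procedure for $K$, clearing further cells as it needs them. It never falls off the tape, and its transition function $\delta$ is defined for all non-final states. Let $q_0$ be its initial state.

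A *content* is a tape symbol $g$ or a state–symbol pair $(q,g)$. A *move* is a tuple (lower content, upper content, left signal, right signal) of one of the following forms:

- $(g,g,-,-)$ or $((q_f,g),(q_f,g),-,-)$;
- $(g,(q,g),(q,\mathsf R),-)$ or $(g,(q,g),-,(q,\mathsf L))$;
- $((q,g),g',-,(q',\mathsf R))$, if $\delta(q,g)=(q',g',\mathsf R)$;
- $((q,g),g',(q',\mathsf L),-)$, if $\delta(q,g)=(q',g',\mathsf L)$.

A tile is a move with four bits, *mark*, *border*, *first* and *last*, subject to three conditions:

- If *border* is $1$, the left signal is $-$.
- If *first* is $1$, the lower content is $(q_0,\mathit{mark})$ when *border* is $1$, and $\mathit{mark}$ otherwise.
- If *last* is $1$, the lower content contains no state other than $q_f$.

Horizontal neighbours must agree on their shared signal and on *first* and *last*. Vertical neighbours must agree on *mark* and *border*. Moreover, *last* of the lower tile must equal *first* of the upper tile, and if this bit is $0$ they must agree on their shared content. The set $T_0$ consists of the tiles with *border* and *first* equal to $1$. The set $T_1$ consists of those with *mark* equal to $1$.

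If the machine halts after $h$ steps, take a multiple $p>h+1$ of $n$. Write the computation in columns $0,\dots,p-1$ and rows $0,\dots,h$. Set *border* in column $0$, *first* in row $0$, *last* in row $h$, and *mark* in the columns divisible by $n$. Repeating this rectangle gives an $n$-tiling.

Conversely, take an $n$-tiling. By periodicity there are a least $p>0$ such that column $p$ has *border* set, and a least $h\ge0$ such that row $h$ has *last* set. No signal crosses either side of the strip of columns $0,\dots,p-1$. Within this strip, the lower contents of row $0$ form the initial configuration.

Every signal other than $-$ is emitted by a tile whose lower content has a state, and is absorbed by its neighbour. By induction, rows $0,\dots,h$ therefore describe successive configurations, with the head inside the strip and a final configuration possibly repeated. The state in row $h$ must be $q_f$. ∎

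**Proof of Theorem 6.** Fix the tile system of Lemma 17. The unary predicates are the tiles, the predicates $\mathit{Bad}$, $\mathit{Secret}$ and $\mathit{Start}$, and seven *probes*:
$$Z_{\rm tile},\quad Z_{\rm init},\quad Z_\varepsilon,\quad Z_E,\quad Z_N,\quad Z_{EN},\quad Z_{NE}.$$
The binary predicates are $E$, $N$, and a predicate $L_Z$ for each probe $Z$. We write $Z\overset{R}{\leftrightarrow}Z'$ for the two rules
$$Z(x)\wedge R(x,y)\to Z'(y),\qquad R(x,y)\wedge Z'(y)\to Z(x).$$
The ontology $\mathcal O^*$ consists of the following groups of rules.

1. $E$ and $N$ are one-to-one.
2. $r(x,y)\wedge\mathit{Bad}(y)\to\mathit{Bad}(x)$ for every role $r$, and $\mathit{Bad}(x)\to\mathit{Secret}(x)$.
3. $t(x)\wedge t'(x)\to\mathit{Bad}(x)$ for distinct tiles $t,t'$. Also $t(x)\wedge E(x,y)\wedge t'(y)\to\mathit{Bad}(x)$ for $(t,t')\notin\mathit{Hor}$, and likewise for $N$ and $\mathit{Ver}$.
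4. $Z_{\rm tile}(x)\wedge t(x)\to\mathit{Bad}(x)$ for every tile $t$.
5. $Z_{\rm init}\overset{E}{\leftrightarrow}Z_{\rm init}$ and $Z_{\rm init}\overset{N}{\leftrightarrow}Z_{\rm init}$. Also $Z_{\rm init}(x)\wedge t(x)\to\mathit{Secret}(x)$ for $t\in T_0$.
6. $Z_\varepsilon\overset{E}{\leftrightarrow}Z_E\overset{N}{\leftrightarrow}Z_{EN}$ and $Z_\varepsilon\overset{N}{\leftrightarrow}Z_N\overset{E}{\leftrightarrow}Z_{NE}$. Also $Z_{EN}(x)\wedge Z_{NE}(x)\to\mathit{Bad}(x)$.
7. $L_Z(x,y)\to Z(x)$ and $L_Z(x,y)\to\mathit{Start}(y)$ for each probe $Z$. Also $\mathit{Start}(x)\wedge E(y,x)\to\mathit{Bad}(x)$.

The policy is $P^*=\mathit{Secret}(c_0)$. The dataset $\mathcal D_n$ has constants $c_0,\dots,c_{n-1}$ and, for each $i$, the atoms
$$E(c_i,c_{(i+1)\bmod n}),\qquad N(c_i,c_i),\qquad L_Z(c_i,c_i)\text{ for every probe }Z.$$
Every constant carries all unary predicates other than tiles. In addition, $c_0$ carries the tiles in $T_1$, and each other constant carries the tiles outside $T_1$. This dataset is a model of $\mathcal O^*$, so $\mathcal H=\mathcal D_n$.

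By Proposition 4, it suffices to show that a maximal safe model exists if and only if there is an $n$-tiling. Note that, by group 2, $\mathit{Bad}$ holds nowhere in the connected component of $c_0$ in any safe model.

($\Rightarrow$) Let $\mathcal W$ be a maximal safe model, let $\chi:\mathcal W\to\mathcal H$, and let $X$ be the component of $c_0$.

*Claim: no probe holds in $X$.* Suppose that $Z(x)$ holds for some $x\in X$, and let $\ell=|\mathcal W|$. Add fresh elements $y_0,\dots,y_\ell$ with the atoms
$$L_Z(x,y_0),\qquad \mathit{Start}(y_0),\qquad E(y_i,y_{i+1})\text{ for }i<\ell.$$
The result is a model. Indeed, $x$ has $Z$ and lacks $\mathit{Bad}$, the new elements have no tiles or probes, and $y_0$ has no $E$-predecessor. The result maps to $\mathcal H$ by sending $y_0$ to $\chi(x)$ and following the $E$-cycle. It is therefore safe, and has a homomorphism $h$ to $\mathcal W$.

We have $h(y_i)=h(y_j)$ for some $i<j$. Since $E^-$ is functional, $h(y_0)=h(y_{j-i})$. Thus $h(y_0)$ satisfies $\mathit{Start}$ and has an $E$-predecessor, so it satisfies $\mathit{Bad}$. But $h$ fixes $c_0$, so $h(y_0)\in X$. This contradiction proves the claim.

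Any safe model obtained from $\mathcal W$ by adding unary atoms maps back to $\mathcal W$, with $X$ mapped into $X$. Hence:

$(*)$ No safe model obtained from $\mathcal W$ by adding unary atoms has a probe in $X$.

We apply $(*)$ three times. In each case $\chi$ remains a homomorphism, because the added predicates hold everywhere in $\mathcal H$.

*Every $x\in X$ has exactly one tile.* It has at most one by group 3. If it had none, adding $Z_{\rm tile}(x)$ would give a safe model, contrary to $(*)$.

*The tile of $c_0$ is in $T_0$.* Otherwise add $Z_{\rm init}$ throughout $X$, and add $\mathit{Secret}$ to the elements of $X$ with a tile in $T_0$. This gives a model without $\mathit{Secret}(c_0)$, contrary to $(*)$.

*Every square closes.* Regard $E$ and $N$ as partial injections, and fix $x\in X$. Add the probes $Z_\varepsilon,Z_E,Z_{EN},Z_N,Z_{NE}$ to
$$x,\quad E(x),\quad N(E(x)),\quad N(x),\quad E(N(x)),$$
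respectively, skipping those elements that do not exist. Since $X$ had no probes and $E,N$ are one-to-one, all propagation rules of group 6 hold. By $(*)$, the last rule of that group must fail. So $N(E(x))$ and $E(N(x))$ both exist and are equal.

Thus $E$ and $N$ are commuting permutations of the finite set $X$. Let $\tau(i,j)$ be the tile of $E^iN^j(c_0)$. This map is periodic in both directions, has $\tau(0,0)\in T_0$, and respects $\mathit{Hor}$ and $\mathit{Ver}$ by group 3. Finally, $\chi(E^iN^j(c_0))=c_{i\bmod n}$, so $\tau(i,j)\in T_1$ exactly when $n$ divides $i$.

($\Leftarrow$) Let $\tau$ be an $n$-tiling with periods $p,q$. Then $n$ divides $p$. Form the torus $\mathbb Z_p\times\mathbb Z_q$, where $E$ and $N$ increment the two coordinates, $(i,j)$ carries only $\tau(i,j)$, and $c_i$ denotes $(i,0)$. This is a safe model $\mathcal W$, which maps to $\mathcal H$ by $(i,j)\mapsto c_{i\bmod n}$.

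Let $g:\mathcal W\to\mathcal M$ with $\mathcal M$ safe, and let $X$ be the image of $g$. Each element of $X$ has $E$- and $N$-successors and predecessors in $X$. By group 1 it has no others, and by group 7 it does not satisfy $\mathit{Start}$. It has no probe either:

- $Z_{\rm tile}$ would meet a tile and give $\mathit{Bad}$.
- $Z_{\rm init}$ would spread to $c_0$ and give $\mathit{Secret}(c_0)$.
- Any other probe would spread backwards to give $Z_\varepsilon$ at some $g(i,j)$. Then both $Z_{EN}$ and $Z_{NE}$ would hold at $g(i+1,j+1)$, giving $\mathit{Bad}$.

Consequently, no $L_Z$-atom touches $X$. So $X$ is a connected component of $\mathcal M$, and it contains all constants. Hence $\mathcal M$ maps to the disjoint union of its restriction to $X$ and an unnamed copy of $\mathcal H$. This union is safe and has at most $pq+n$ elements. Lemma 15 now gives a maximal safe model. ∎

#### Checking Optimality

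A finite structure is a *core* if all its endomorphisms are automorphisms. Every finite structure maps to an induced substructure that is a core.

We use the following consequence of Courcelle [1990]. Given a monadic second-order sentence and a number $b$, it is decidable whether the sentence has a finite model of treewidth at most $b$.

**Proof of Theorem 7.** Safety of a finite structure is decidable. By Proposition 4, it remains to decide whether a safe model $\mathcal W$ is maximal, and we may assume that $\mathcal W$ is a core. We show that maximality is equivalent to the following two conditions.

1. $\wp(\mathcal W)\times\mathcal H\to\mathcal W$.
2. Every safe $\mathcal M$ of treewidth at most $|\mathcal W|+1$ with $\mathcal W\to\mathcal M$ maps to $\mathcal W$.

The first condition is a finite check. The second is decidable because existence of a homomorphism to a given finite structure is expressible in monadic second-order logic, and the other requirements on $\mathcal M$ are first-order.

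Both conditions are necessary. For the first, Lemma 16 shows that $\wp(\mathcal W)\times\mathcal H$ is a safe model, and $\mathcal W$ maps to it.

For sufficiency, let $g:\mathcal W\to\mathcal M$ with $\mathcal M$ safe, and let $S$ be the image of $g$. For an at-most-one rule $\sigma$ with components $\alpha,r,\beta$, write $u\sigma=v$ if $\alpha(u)\wedge r(u,v)\wedge\beta(v)$ holds. This defines a partial function on every model, and homomorphisms preserve it.

The set $S$ is closed under these functions. To see this, let $g(u)\sigma=v$. By condition 2, the substructure on $S\cup\{v\}$ has a homomorphism $h$ to $\mathcal W$. Then $h(g(u))\sigma$ is defined. Since $h\circ g$ is an automorphism, $u\sigma$ is defined too, and $v=g(u\sigma)\in S$.

We now unravel $\mathcal M$ outside $S$. The elements of $\mathcal M^*$ are those of $S$ and all nonempty sequences $u_0\dots u_j$ of elements outside $S$ with $u_{i+2}\ne u_i$ for all $i$. Let $e$ be the identity on $S$ and send each sequence to its last element. Unary atoms are pulled back along $e$. The atom $R(x,y)$ holds if $R(e(x),e(y))$ holds and either one of $x,y$ is in $S$, or one extends the other by a single element.

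Rules of types (a)–(c) hold in $\mathcal M^*$. For a sequence $x$, the map $e$ is a bijection onto $\mathcal M$ from the set consisting of $S$, the children of $x$, and its parent if it has one. So at-most-one rules hold at $x$. They hold at elements of $S$ by the closure property above.

Every finite induced substructure of $\mathcal M^*$ containing $S$ is therefore a safe model to which $\mathcal W$ maps. Deleting $S$ leaves a forest, so its treewidth is at most $|\mathcal W|+1$. By condition 2 and compactness, there is a homomorphism $h^*:\mathcal M^*\to\mathcal W$.

If $R(u,v)$ holds in $\mathcal M$, then each element of $e^{-1}(u)$ has an $R$-successor in $e^{-1}(v)$, and each element of $e^{-1}(v)$ has an $R$-predecessor in $e^{-1}(u)$. Constants lie in $S$ and so have a single preimage. Hence $u\mapsto h^*(e^{-1}(u))$ is a homomorphism from $\mathcal M$ to $\wp(\mathcal W)$. By condition 1,
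$$\mathcal M\to\wp(\mathcal W)\times\mathcal H\to\mathcal W.\qquad∎$$

**Proof of Corollary 8.** Hardness follows from Lemma 17 and the reduction in Theorem 6. For membership, enumerate views and apply Theorem 7. A computable size bound would turn this enumeration into a decision procedure. ∎

#### The Upper Bound

Let $\mathbf I$ be a plain instance, with $s$ and $k$ as in Theorem 10. Extend the notation $u\sigma$ to words $w$ of at-most-one rules, applied from left to right. If $uw$ is defined and $h$ is a homomorphism between models, then $h(u)w=h(uw)$.

Fix a safe model $\mathcal W$ and $\chi:\mathcal W\to\mathcal H$. Let $\mathrm{tp}(u)$ be the set of unary predicates true at $u$. The *colour* of $u$ is $(\mathrm{tp}(u),\chi(u))$, so there are at most $k$ colours.

Write $u\sim v$ if, for every word $w$ including the empty one, $uw$ and $vw$ are either both undefined or both defined with the same colour. Say that $\mathcal W$ has *depth below $d$* if every defined $uw$ equals $uw'$ for some $w'$ of length less than $d$.

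**Lemma 18.** *The quotient $\mathcal W/{\sim}$ is a safe model. If $\mathcal W$ has depth below $d$ and $b=(s+1)^d$, then the quotient has at most $b\,\bigl(k(b+1)^s\bigr)^b$ elements.*

*Proof.* An atom holds of classes if it holds of some representatives. Equivalent elements have the same colour. Hence $\chi$ factors through the quotient, rules of types (a)–(c) are preserved, and the unary policy acquires no answer.

Suppose the body of an at-most-one rule $\sigma$ holds at $[u],[v_1],[v_2]$. Then there are $u_1\sim u\sim u_2$ with $u_1\sigma\sim v_1$ and $u_2\sigma\sim v_2$. Since $u_1\sim u_2$ implies $u_1\sigma\sim u_2\sigma$, we get $[v_1]=[v_2]$.

The class of $u$ is determined by the partial deterministic automaton formed by the elements $uw$, with their colours and with initial state $u$. This automaton has at most $b$ states. Up to isomorphism, there are at most $(k(j+1)^s)^j$ such automata with $j$ states. Summing over $j\le b$ gives the bound. ∎

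Now let $\mathbf I$ be one-way, and let $\mathcal W$ be a maximal safe model of least cardinality. Any safe model to which $\mathcal W$ maps is also maximal. Therefore $\mathcal W$ is a core, and $\sim$ is the identity on it.

Moreover, every safe model containing $\mathcal W$ has a *retraction* onto $\mathcal W$, that is, a homomorphism fixing $\mathcal W$ pointwise. To obtain one, take any homomorphism to $\mathcal W$ and compose it with the inverse of its restriction to $\mathcal W$.

**Lemma 19.** *Let $u_0,\dots,u_\ell$ be elements of $\mathcal W$, and let $\sigma_1,\dots,\sigma_\ell$ be at-most-one rules such that each $u_{i-1}\sigma_i$ is defined and has the colour of $u_i$. Then $\mathcal W$ has a safe extension by fresh elements $\hat u_0,\dots,\hat u_{\ell-1}$ with the following properties, where $\hat u_\ell=u_\ell$.*

- *$\mathrm{tp}(\hat u_i)=\mathrm{tp}(u_i)$ for all $i$.*
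- *Whenever $u_{i-1}\sigma$ is defined, so is $\hat u_{i-1}\sigma$. It equals $\hat u_i$ if $u_{i-1}\sigma=u_{i-1}\sigma_i$, and it equals $u_{i-1}\sigma$ otherwise.*

*Proof.* Give $\hat u_{i-1}$ the unary predicates of $u_{i-1}$. For each atom $r(u_{i-1},v)$ of $\mathcal W$ such that $r^-$ is not restricted, add $r(\hat u_{i-1},v')$. Here $v'=\hat u_i$ if $v=u_{i-1}\sigma_i$, and $v'=v$ otherwise. Call $\hat u_{i-1}$ the *source* of the new atom.

Extend $\chi$ by $\chi(\hat u_i)=\chi(u_i)$. Each new atom copies an old atom between elements of the same colours. Hence $\chi$ is still a homomorphism, rules of types (a) and (b) hold, and the policy has no answer. Rules of type (c) hold because, if $r\sqsubseteq r'$ and $r^-$ is not restricted, then $r'^-$ is not restricted either.

A new atom read backwards has an unrestricted role. It can therefore match the body of an at-most-one rule only with $x$ at its source. At the source $\hat u_{i-1}$, an atom matching a rule $\sigma$ is a copy of an atom leading to the unique element $u_{i-1}\sigma$. So all at-most-one rules hold.

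Finally, the role $r$ of $\sigma$ is restricted. As $\mathbf I$ is one-way, $r^-$ is not restricted, so the atom $r(u_{i-1},u_{i-1}\sigma)$ is copied. This gives the second property. ∎

**Lemma 20.** *If $v\pi$ is defined and has the colour of $v$, then $v\pi=v$.*

*Proof.* Assume that the word $\pi$ is nonempty.

*Step 1: $v$ lies on a $\pi$-cycle.* Follow $\pi$ from $v$, replace the endpoint $v\pi$ by $v$, and repeat this $|\mathcal W|$ times. Lemma 19 applies to the resulting sequence. Retracting the extension gives an element $z_0$ with $z_0\pi^{|\mathcal W|}=v$. After $|\mathcal W|$ iterations, a partial function on $\mathcal W$ has entered a cycle. So $v\pi^p=v$ for some $p\ge1$.

*Step 2: comparison with the predecessor on the cycle.* Write $u\le u'$ if, whenever $uw$ is defined, $u'w$ is defined and $\mathrm{tp}(uw)\subseteq\mathrm{tp}(u'w)$. We show that $v\le v\pi^{p-1}$.

Fix $w$ such that $vw$ is defined, and choose multiples $j\ge|\mathcal W|$ and $j'\ge|w|$ of $p$. Take the actual path from $v$ along $\pi^{j+j'+1}$. It ends at $v\pi$. Replace only this last element by $v$, apply Lemma 19, and let $h$ be a retraction. Let $\hat v=\hat u_0\pi^j$, which is a copy of $v$, and let $z=h(\hat v)$.

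Since $z=h(\hat u_0)\pi^j$ and $j\ge|\mathcal W|$, the element $z$ lies on a $\pi$-cycle. Since $z\pi^{j'+1}=v$, this is the cycle of $v$. As $p$ divides $j'$, it follows that $z=v\pi^{p-1}$.

Now follow $w$ from $\hat v$. By induction on its prefixes $w'$, the element $\hat vw'$ is either $vw'$ or a copy of $vw'$ exactly $|w'|$ positions further along the new path. The altered last step is never taken, because $|w|<(j'+1)|\pi|$. So $\hat vw$ is defined and has the same unary predicates as $vw$. Applying $h$ shows that $zw$ is defined and $\mathrm{tp}(vw)\subseteq\mathrm{tp}(zw)$.

*Step 3: going around the cycle.* Applying $\pi^i$ to both sides of $v\le v\pi^{p-1}$ gives $v\pi^i\le v\pi^{i-1}$ for all $i\ge1$. Hence
$$v=v\pi^p\le\dots\le v\pi\le v.$$
So $vw$ and $v\pi w$ are defined for the same words $w$ and have the same unary predicates. They also have the same image under $\chi$, because $\chi(v)=\chi(v\pi)$ and $\chi$ is a homomorphism. Thus $v\sim v\pi$, and therefore $v=v\pi$. ∎

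**Proof of Theorem 10.** Suppose that an optimal view exists, and take $\mathcal W$ as above. A shortest word leading from $u$ to $uw$ passes through distinct elements. By Lemma 20 these have distinct colours. Hence $\mathcal W$ has depth below $k$.

Since $\sim$ is the identity, Lemma 18 with $b=(s+1)^k$ gives
$$\log|\mathcal W|\le\log b+b\bigl(\log k+s\log(b+1)\bigr)\le(s+2)^{O(k)}.$$
Proposition 4 gives an optimal view of size at most $|\mathcal W|+n$. To decide existence, apply Theorem 7 to all views within this explicit bound. ∎

#### The Lower Bounds

**Proof of Theorem 12.** In both constructions, the structure consisting of the constants and no atoms is a safe model.

*Statement 1.* Take the instance of Example 11, whose dataset is its own least model. A safe model maps to this dataset, so it has no directed path of length greater than $n$. By Lemma 18, every safe model maps to a safe model of bounded size. Lemma 15 and Proposition 4 give an optimal view.

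Let $\mathcal V$ be any optimal view, and let $\mathcal W=\mathcal H\times\mathcal H_{\mathcal O,\mathcal V}$. For $\lambda:\{0,1\}^n\to\{A,B\}$, let $\mathcal T_\lambda$ be the unnamed full binary tree of depth $n$, with edges $F_0,F_1$ and with leaves labelled by $\lambda$. The disjoint union of $\mathcal W$ and $\mathcal T_\lambda$ is safe, so $\mathcal T_\lambda$ maps to $\mathcal W$.

If the roots of two different trees had the same image, functionality would identify the images of corresponding leaves. Some element would then satisfy both $A$ and $B$. Hence the roots have $2^{2^n}$ distinct images. All of these have first coordinate $c_0$, the only element of $\mathcal H$ that starts a path of length $n$. So $\mathcal H_{\mathcal O,\mathcal V}$ has at least $2^{2^n}$ elements.

*Statement 2.* We replace the path in the data by a binary counter. For $j<m$ and $b\in\{0,1\}$, the predicate $X_j^b$ says that bit $j$ has value $b$. Let $\mathit{Zero}(x)$ abbreviate $\bigwedge_{j<m}X_j^0(x)$.

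The ontology says that $F_0$ and $F_1$ are functional. For all
$$(r,e)\in\{(F_0,0),(F_1,0),(F_0^-,1),(F_1^-,1)\},$$
all $j<m$ and all $b\in\{0,1\}$, it contains the rules
$$\bigwedge_{i<j}X_i^e(x)\wedge X_j^b(x)\wedge r(x,y)\to X_j^{1-b}(y),$$
$$X_i^{1-e}(x)\wedge X_j^b(x)\wedge r(x,y)\to X_j^b(y)\qquad\text{for each }i<j.$$
These decrement the counter along an edge and increment it in the opposite direction. For $F\in\{F_0,F_1\}$, the ontology also contains
$$\mathit{Zero}(x)\wedge F(x,y)\to A(x),\qquad \mathit{Zero}(x)\wedge F(x,y)\to B(x).$$
The policy is $\exists x.\,\mathit{Zero}(x)\wedge A(x)\wedge B(x)$. The dataset consists of all atoms over a single constant.

Consider a connected component of a safe model. Call bit $j$ *defined* at an element if $X_j^0$ or $X_j^1$ holds there. There are two cases.

- *Some bit $j$ is defined nowhere in the component.* Map the component to one element that has both loops and all unary predicates except $X_j^0$ and $X_j^1$. This element satisfies the ontology and does not satisfy the policy.
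- *Every bit is defined somewhere in the component.* If bits $0,\dots,j$ are defined at an element, then the counter rules define bit $j$ at all its neighbours. By induction on $j$, every bit is defined throughout the component. Thus each element carries at least one number below $2^m$. The successors of an element carrying $\nu>0$ carry $\nu-1$, and by safety an element carrying $0$ has no successor. So the component has no directed path of length $2^m$.

Every safe model therefore maps to a safe model of depth below $2^m$. Lemmas 18 and 15 show that an optimal view exists.

For the lower bound, take full binary trees of depth $2^m-1$. Label each node with the bits of its distance to the leaves, and label each leaf with exactly one of $A$ and $B$. These trees satisfy the ontology, map to $\mathcal H$, and do not satisfy the policy. As in Statement 1, all of them map to any maximal safe model, and their roots have distinct images. There are $2^{2^{2^m-1}}$ such trees. Since $\mathcal H$ has one element, Proposition 4 gives the same lower bound for every optimal view. ∎

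### A.3 Proofs for Section 5

**Proof of Theorem 14.** Let $U$ be an optimal obstruction. The theory $\Theta$ of its censor consists of the Boolean CQs that hold in $\mathcal H$ and do not entail $U$. By optimality:

$(\dagger)$ A Boolean CQ $Q$ true in $\mathcal H$ belongs to $\Theta$ if and only if $\mathcal O\cup\Theta\cup\{Q\}$ entails no sentence $P(\vec a)$.

Let $\mathcal K$ be the possibly infinite least model of $\mathcal O\cup\Theta$, and fix $\chi:\mathcal K\to\mathcal H$. By $(\dagger)$, the Boolean CQs true in $\mathcal K$ are exactly those in $\Theta$. We construct a finite model with the same property.

*Step 1: replacing disjuncts by forests.* Let $q$ be a disjunct of $U$ that holds in $\mathcal H$. Eliminate its equalities involving variables by substitution. Since $q\notin\Theta$, there is a tuple $\vec a$ with $\mathcal O\cup\Theta\cup\{q\}\models P(\vec a)$.

Unravel $q$ into a possibly infinite set of atoms $q^*$. Keep its ground atoms, and start one tree with a copy of each variable. Each copy $x'$ of a variable $x$ receives the unary atoms of $x$ and the atoms linking $x$ to constants. For each role $r$ and variable $y$ such that $r(x,y)$ is an atom of $q$, it also receives a fresh child $y'$, which is a copy of $y$, with the atom $r(x',y')$.

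Suppose that a model $\mathcal M$ of $\mathcal O\cup\Theta$ satisfies $q^*$ under some assignment. Sending each variable of $q$ to the set of values of its copies satisfies $q$ in $\wp(\mathcal M)$. This structure satisfies $\mathcal O$ by Lemma 16, and it satisfies $\Theta$ because $\mathcal M\to\wp(\mathcal M)$. Hence it satisfies $P(\vec a)$. Since $P$ is acyclic, Lemma 16 gives $\mathcal M\models P(\vec a)$.

By compactness, some finite part of $q^*$, read as a Boolean CQ $t_q$, already entails $P(\vec a)$ together with $\mathcal O\cup\Theta$. Therefore $t_q$ is false in $\mathcal K$. By construction, $q\models t_q$.

*Step 2: a finite quotient.* Associate the following formulas with each variable $x$ of each $t_q$:

- every atom whose only variable is $x$;
- for each child $y$ of $x$, the conjunction of the atom joining $x$ to $y$ with all atoms in the subtree of $y$, with every variable except $x$ existentially quantified.

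Let $\Phi$ be the finite set of all these formulas. Identify two elements of $\mathcal K$ if they have the same image under $\chi$, are denoted by the same constants, and satisfy the same formulas of $\Phi$. The quotient $\mathcal K'$ is finite and maps to $\mathcal H$. Named elements form singleton classes, so the quotient makes no new ground atom true.

We claim that if a class $[u]$ satisfies $\varphi\in\Phi$ in $\mathcal K'$, then $u$ satisfies $\varphi$ in $\mathcal K$. The proof is by induction on the height of $\varphi$. If $\varphi$ is an atom with one variable, some representative of $[u]$ satisfies it, and hence $u$ does.

Otherwise $\varphi$ belongs to a child $y$, and its top edge is witnessed by an atom $r(u',v)$ of $\mathcal K$ with $u'\in[u]$. The class $[v]$ satisfies all formulas associated with $y$, so by induction $v$ does. Thus $u'$ satisfies $\varphi$, and so does $u$.

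It follows that $\mathcal K'$ satisfies no $t_q$, and hence no disjunct of $U$ that holds in $\mathcal H$. The other disjuncts fail in $\mathcal K'$ because $\mathcal K'\to\mathcal H$. So $Q^{\mathcal K'}$ holds in $\mathcal H$ and does not entail $U$. That is, $Q^{\mathcal K'}\in\Theta$.

Let $\mathcal W$ be the least model of $\mathcal O\cup\{Q^{\mathcal K'}\}$. It is finite, and
$$\mathcal K\to\mathcal K'\to\mathcal W\to\mathcal K.$$
The Boolean CQs true in $\mathcal W$ are therefore exactly those in $\Theta$. Written as a dataset, $\mathcal W$ is a view with the same censor as $U$. ∎
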